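\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Mechanism}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LP}{\mathrm{LP}}

\title{The General Graph Matching Game with Gross Substitutes:\\ Approximate Core}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kelso and Crawford showed that a two-sided market in which agents may take many partners has a non-empty core, provided valuations are gross substitutes. On a general graph the core can be empty even if everyone takes a single partner. For that case, Faigle and Kern, and later Vazirani, gave an imputation in the $2/3$-approximate core.

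We prove that the factor $2/3$ holds on general graphs for arbitrary gross substitutes valuations, as do Vazirani's better multipliers for agents who avoid short odd cycles. If a contract may involve up to $k$ agents, the factor is $1/(k-1+1/k)$, and it is $1/(k-1)$ if the market is also $k$-sided. Both are best possible for $k=2$ and whenever there is a projective plane of order $k-1$. For integer valuations given by value oracles, the imputations are found in polynomial time. As a special case, the natural LP for weighted $k$-matroid intersection exceeds the integral optimum by a factor of at most $k-1$, as conjectured by Lee, Sviridenko and Vondr\'ak.

Finally, if valuations are only assumed to be submodular, the best factor that can be guaranteed is exactly $1/k$. On graphs it therefore drops from $2/3$ to $1/2$.
\end{abstract}

\section{Introduction}

The core of a transferable utility game consists of the divisions of its worth under which every coalition receives at least what it could earn alone. When there is no such division, one can ask that every coalition receive an $\alpha$ fraction of this amount. This defines the {\em $\alpha$-approximate core}.

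Shapley and Shubik \cite{SS} proved that the core is non-empty for a market with two sides in which each agent takes at most one partner. Each of these restrictions has been removed. Kelso and Crawford \cite{KC} kept two sides and allowed many partners, under the {\em gross substitutes} condition. Vazirani \cite{Vaz} kept one partner and allowed a general graph, obtaining the $2/3$-approximate core; as noted in \cite{KY}, this factor goes back to Faigle and Kern \cite{FK}. A triangle shows that $2/3$ cannot be raised.

This paper removes both restrictions at once with no further loss. It also lets a contract involve up to $k$ agents, with factor $1/(k-1+1/k)$ in general and $1/(k-1)$ in $k$-sided markets (Theorem \ref{thm.main}). On graphs, the finer guarantee of \cite{Vaz} extends to gross substitutes as well. Each agent has her own multiplier in $[2/3,1]$, and the factor is $2r/(2r+1)$ if no odd cycle is shorter than $2r+1$ (Theorem \ref{thm.graph}).

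For an illustration, consider a society of musicians that is offered engagements, each requiring a particular duo or trio. A musician can play many engagements. However, she has a limited number of evenings, some engagements suit some evenings better than others, and each extra engagement is more tiring than the last. The society must choose engagements and share the proceeds so that no group gains much by leaving.

In Section \ref{sec.sub} we ask whether diminishing marginal values would suffice in place of gross substitutes. They do not: the best factor becomes exactly $1/k$. We also answer a question of \cite{Vaz} about the original game, by showing that $2/3$ is attainable when no agent receives a transfer from more than one other agent (Proposition \ref{prop.donor}).

The closest earlier results concern linear weights. On graphs, Xiao, Lu and Fang \cite{XLF} extended the $2/3$-approximate core to agents with capacities. Lee, Sviridenko and Vondr\'ak \cite{LSV} proved the corresponding integrality gap when each agent has a matroid constraint. For teams of size $k$, the ratio $k-1+1/k$ between the fractional and integral optima is due to F\"uredi \cite{Fur} and F\"uredi, Kahn and Seymour \cite{FKS}. Chan and Lau \cite{CL} made it algorithmic and proved the ratio $k-1$ in the weighted $k$-sided case, and Parekh and Pritchard \cite{PP} allowed capacities.

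Both ratios were conjectured in \cite{LSV} to hold under matroid constraints. Linhares, Olver, Swamy and Zenklusen \cite{LOSZ} proved the ratio $2$ for the intersection of three matroids. We also recall, but have not been able to verify, a recent preprint (we believe by Cong and Zhao) announcing $k-1+1/k$ for linear weights under matroid constraints; we claim no priority for that case. Theorem \ref{thm.gap} gives both ratios for every $k$ and all gross substitutes valuations. This class is strictly larger than the one generated from weighted matroids by the usual operations \cite{HLSV}.

Our mechanism follows the local ratio scheme of \cite{CL}. It uses the counting argument of \cite{Fur,FKS,CL}, applied to pieces of a face much as in \cite{LOSZ}. The step that makes the scheme work here is Lemma \ref{lem.elim}, which replaces a joint contract by a private option for each of its members. This destroys linearity but preserves gross substitutes. For linear weights on matroids, the amounts it sets aside correspond to the ``gains'' in the streaming algorithm of Garg, Jordan and Svensson \cite{GJS}.

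\section{Definitions and Preliminary Facts}

We write $A+a$ and $A-a$ for adding and removing an element, $\chi_A$ for the incidence vector of $A$, and $y(A)=\sum_{a\in A}y_a$. Set functions take values in $\R\cup\{-\infty\}$ and are finite at $\emptyset$. A set is {\em feasible} if its value is finite.

\begin{definition}
A function $g$ on the subsets of a finite set $U$ is {\em gross substitutes (GS)} if for all $X,Y\subseteq U$ and $a\in X\setminus Y$,
\begin{equation}\label{eq.exch}
g(X)+g(Y)\ \le\ g(X')+g(Y')
\end{equation}
holds either for $(X',Y')=(X-a,\,Y+a)$, or for $(X',Y')=(X-a+b,\,Y+a-b)$ with some $b\in Y\setminus X$.
\end{definition}

This property is also called M$^\natural$-concavity. Its equivalence to the condition of \cite{KC} is due to Fujishige and Yang \cite{FY}. Taking $Y\subseteq X$ in (\ref{eq.exch}) shows that subsets of feasible sets are feasible and that marginal values diminish. Thus $g$ is {\em submodular}: $g(X)+g(Y)\ge g(X\cup Y)+g(X\cap Y)$. Note also that if $X$ and $Y$ maximize $g$, then so do $X'$ and $Y'$. We will use the following standard facts.

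\begin{theorem}[see Murota {\cite[Chapters 6 and 10]{Mur}}]\label{thm.facts}
Let $g$ be GS on $U$.
\begin{enumerate}
\item The following functions are GS:
\begin{itemize}
\item $A\mapsto g(A)+y(A)+\gamma$, for $y\in\R^U$ and $\gamma\in\R$;
\item $A\mapsto g(Z\cup A)$ on the subsets of $U'$, for feasible $Z$ and $U'\subseteq U\setminus Z$;
\item $A\mapsto\max\{g(A),g(A+e)\}$ on the subsets of $U-e$, for $e\in U$.
\end{itemize}
\item The greedy algorithm maximizes $g$ with polynomially many evaluations.
\end{enumerate}
\end{theorem}

\begin{definition}
A {\em contract game} has a finite set $V$ of agents and a finite set $E$ of contracts. Contract $e$ requires a non-empty {\em team} $T(e)\subseteq V$, and different contracts may have the same team. Let $E_i=\{e: i\in T(e)\}$, and for $F\subseteq E$ let $F_i=F\cap E_i$. Agent $i$ has a {\em valuation} $f_i$ on the subsets of $E_i$, with $f_i(\emptyset)=0$. The {\em value} of $F\subseteq E$ and the {\em worth} of $S\subseteq V$ are
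\[ W(F)=\sum_{i\in V}f_i(F_i), \qquad p(S)=\max\{W(F): T(e)\subseteq S \text{ for all } e\in F\}. \]
Throughout, $k\ge2$ is an upper bound on the size of a team. The game is {\em $k$-sided} if $V$ can be split into $k$ classes so that no team has two agents of the same class. It is a {\em GS game} if every $f_i$ is GS.
\end{definition}

Valuations may be negative and need not be monotone, so they can include costs. A linear function on the independent sets of a matroid, extended by $-\infty$, is GS. In particular, the matching game of \cite{Vaz} on a graph with weights $w$ is a GS game with $k=2$. Its contracts are the edges, $f_i(\{e\})=w_e/2$, and larger sets are infeasible.

\begin{definition}[\cite{Vaz}]
An imputation $c:V\to\R_+$ is in the {\em $\alpha$-approximate core} if $c(V)\le p(V)$ and $c(S)\ge\alpha\, p(S)$ for all $S\subseteq V$.
\end{definition}

In statements about running time, valuations are given by value oracles and their finite values are integers of absolute value at most $B$. {\em Polynomial} means polynomial in $|V|$, $|E|$ and $\log B$.

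\section{An Approximate Core for Gross Substitutes Games}\label{sec.main}

Fix a GS game. Let $\rho=k-1$ if it is $k$-sided, and $\rho=k-1+1/k$ otherwise.

In the following relaxation, each agent chooses a distribution over her feasible sets $A\subseteq E_i$, and the members of a team agree on the probability $x_e$ of their contract.
\begin{equation}\label{eq.primal}
\begin{aligned}
\max\quad & \textstyle\sum_{i}\sum_{A}\lambda_{iA}f_i(A)\\
\text{s.t.}\quad & \textstyle\sum_A\lambda_{iA}=1 && \forall i\in V,\\
& \textstyle\sum_{A\ni e}\lambda_{iA}=x_e && \forall e\in E,\ i\in T(e),\\
& \lambda\ge0 .
\end{aligned}
\end{equation}
Denote its optimal value by $\LP(f)$. The dual is
\begin{equation}\label{eq.dual}
\begin{aligned}
\min\quad & \textstyle\sum_i v_i\\
\text{s.t.}\quad & v_i\ge f_i(A)-\pi_i(A) && \forall i\in V,\ A\subseteq E_i \text{ feasible},\\
& \textstyle\sum_{i\in T(e)}\pi_{ie}=0 && \forall e\in E .
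\end{aligned}
\end{equation}
Fix an optimal solution $(v,\pi)$. We view $\pi_{ie}$ as the price that $i$ pays for $e$, and call $u_i(A)=f_i(A)-\pi_i(A)$ her {\em utility}. By optimality, $v_i=\max_A u_i(A)\ge u_i(\emptyset)=0$.

\begin{lemma}\label{lem.cover}
$W(F)=\sum_i u_i(F_i)$ for every $F\subseteq E$, and $v(S)\ge p(S)$ for every $S\subseteq V$.
\end{lemma}

\begin{proof}
The prices of each contract add up to zero, which gives the identity. If all teams of $F$ lie in $S$, then agents outside $S$ contribute $0$ to the sum, and each $i\in S$ contributes at most $v_i$.
\end{proof}

Call $x\in\R^E$ {\em optimal} if it is part of an optimal solution of (\ref{eq.primal}), and let $x^i$ be its restriction to $E_i$. Let $P_i$ be the convex hull of the incidence vectors of the maximizers of $u_i$. By complementary slackness, $x$ is optimal if and only if $x^i\in P_i$ for all $i$.

Let $x$ be an {\em extreme optimum}, i.e., an extreme point of the set of optimal vectors, and let $H=\{e:0<x_e<1\}$. Let $\Phi_i$ be the face of $P_i$ that has $x^i$ in its relative interior. Choose a vector $y_i$ such that $\Phi_i$ is the set of points of $P_i$ having the largest inner product with $y_i$. For small $\varepsilon>0$, the vertices of $\Phi_i$ are exactly the maximizers of the GS function
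\[ \hat u_i(A)=u_i(A)+\varepsilon\, y_i(A). \]

\begin{lemma}\label{lem.blocks}
Each agent $i$ has a family of disjoint subsets of $H\cap E_i$, called her {\em blocks}, such that:
\begin{enumerate}
\item Every block $C$ of $i$ has at least two elements, $x(C)$ is a positive integer, and $z(C)=x(C)$ for all $z\in\Phi_i$.
\item The incidence vectors of the blocks of all agents together span $\R^H$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf 1).} Let $L_i$ be the linear space spanned by differences of points of $\Phi_i$. Given two distinct vertices of $\Phi_i$, the exchange (\ref{eq.exch}) for $\hat u_i$ moves one of them to a vertex closer to the other. The step has the form $-\chi_a$ or $\chi_b-\chi_a$. By induction on the distance, $L_i$ is spanned by the vectors $\chi_a$ and $\chi_a-\chi_b$ that it contains.

Form a graph on $E_i\cup\{*\}$ by joining $a$ to $*$ if $\chi_a\in L_i$, and $a$ to $b$ if $\chi_a-\chi_b\in L_i$. Then
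\[ L_i=\{d\in\R^{E_i}: d(C)=0\text{ for every component } C \text{ not containing } *\}. \]
For such a component, $z(C)$ is constant on $\Phi_i$, and so it is an integer. In particular, $x_e$ is integral if $e$ is an isolated node. Conversely, if $x_e\in\{0,1\}$, then this coordinate is constant on $\Phi_i$, because $x^i$ is in the relative interior; hence $e$ is isolated. Take as blocks the components that avoid $*$ and have at least two elements.

{\bf 2).} Suppose that $d\ne0$ is supported on $H$ and $d(C)=0$ for all blocks. Then $d^i\in L_i$ for every $i$. For small $\delta>0$, the restrictions of $x\pm\delta d$ lie in the faces $\Phi_i$, so both vectors are optimal. This contradicts the extremality of $x$.
\end{proof}

Blocks of different agents are counted separately even if they are equal as sets. Let $N$ be the number of blocks. A contract lies in at most one block of each member of its team, so
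\begin{equation}\label{eq.count}
\sum_C|C|\ \le\ k|H|\ \le\ kN .
\end{equation}

\begin{lemma}\label{lem.heavy}
If $H\neq\emptyset$, then some $e\in H$ satisfies $k-(k-1)x_e\le\rho$.
\end{lemma}

\begin{proof}
By (\ref{eq.count}), some block $C$ has at most $k$ elements. Since $x(C)\ge1$, it contains a contract with $x_e\ge1/k$. This proves the lemma for $\rho=k-1+1/k$.

Now let the game be $k$-sided, and suppose that every block has at least $k$ elements. Then both inequalities in (\ref{eq.count}) are tight. Since $N=|H|$, the block vectors are linearly independent. Also, each contract of $H$ lies in exactly $k$ blocks, one from each class. But then the block vectors of the first class add up to $\chi_H$, and so do those of the second, a contradiction. Hence some block has at most $k-1$ elements, and it contains a contract with $x_e\ge1/(k-1)$.
\end{proof}

We next show how to {\em eliminate} a contract $e$ with $x_e>0$. For $i\in T(e)$ let $m_i=f_i(\{e\})$. This is finite, since $e$ lies in a feasible set of $i$. Put
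\[ \mu=\max\Big\{0,\sum_{i\in T(e)}m_i\Big\}, \]
and define
\begin{equation}\label{eq.elim}
f_i'(A)=\max\{\,f_i(A)-\mu,\ \ f_i(A+e)-m_i\,\}\qquad\text{for } i\in T(e),\ A\subseteq E_i-e .
\end{equation}
For the other agents let $f_i'=f_i$. In effect, each member of the team is charged $\mu$ and may then take $e$ on her own, with a subsidy of $\mu-m_i$. Let $W'$ be the value function of the new game, whose contracts are $E-e$.

\begin{lemma}\label{lem.elim}
The following hold:
\begin{enumerate}
\item Each $f'_i$ is GS and $f_i'(\emptyset)=0$.
\item $\LP(f)\le\LP(f')+(k-(k-1)x_e)\,\mu$.
\item If $F\subseteq E-e$ and $W'(F)$ is finite, then $\max\{W(F),W(F+e)\}\ge W'(F)+\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf 1).} For $i\in T(e)$, we get $f'_i$ from $f_i$ by adding the linear term $\mu-m_i$ on $e$, maximizing over the presence of $e$, and subtracting $\mu$. So Theorem \ref{thm.facts} applies. Also $f'_i(\emptyset)=\max\{-\mu,0\}=0$.

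{\bf 2).} Take an optimal solution $(\lambda,x)$ and delete $e$ from every set that contains it. This gives a feasible solution for the new game. Let $i\in T(e)$. If $e\notin A$, then $f_i'(A)\ge f_i(A)-\mu$. If $e\in A$, then $f'_i(A-e)\ge f_i(A)-m_i$. The second case has probability $x_e$, so the objective falls by at most
\[ \sum_{i\in T(e)}\big((1-x_e)\mu+x_em_i\big)\ \le\ k(1-x_e)\mu+x_e\mu . \]

{\bf 3).} For $i\in T(e)$, submodularity gives
\begin{equation}\label{eq.sub}
f_i(F_i+e)-m_i\ \le\ f_i(F_i).
\end{equation}
Hence $f_i'(F_i)\le f_i(F_i)$ for every agent. If the first term of (\ref{eq.elim}) attains the maximum at $F_i$ for some $i\in T(e)$, then $W'(F)\le W(F)-\mu$, and we are done.

Otherwise the second term is strictly larger for every $i\in T(e)$. By (\ref{eq.sub}) this forces $\mu>0$, so $\mu=\sum_{i\in T(e)} m_i$. Adding over all agents gives $W'(F)=W(F+e)-\mu$.
\end{proof}

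\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\begin{alg}\label{alg.main}
{\bf ($1/\rho$-Approximate Core Imputation)}

\medskip
Procedure $\textsc{Round}(f)$:
\begin{enumerate}
\item Compute an extreme optimum $x$ for $f$. If $x$ is integral, return its support.
\item Among the contracts with $0<x_e<1$, pick one with the largest $x_e$. Eliminate it by (\ref{eq.elim}) to obtain $f'$.
\item Let $F'=\textsc{Round}(f')$. Return whichever of $F'$ and $F'+e$ has larger value under $f$.
\end{enumerate}
Compute an optimal solution $(v,\pi)$ of (\ref{eq.dual}) for the given game. Output $c=v/\rho$ and $F=\textsc{Round}(f)$.
\end{alg}
\end{minipage}}
\end{center}

\begin{lemma}\label{lem.round}
The set $F=\textsc{Round}(f)$ satisfies $\rho\, W(F)\ge\LP(f)$.
\end{lemma}

\begin{proof}
We use induction on $|E|$. If $x$ is integral, which includes the case $E=\emptyset$, then $W(F)=\LP(f)\ge0$, and $\rho\geq 1$. Otherwise $f'$ is a GS game with fewer contracts, and it is $k$-sided if $f$ is. By Lemmas \ref{lem.heavy} and \ref{lem.elim} and the induction hypothesis,
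\[ \LP(f)\ \le\ \LP(f')+\rho\mu\ \le\ \rho\,(W'(F')+\mu)\ \le\ \rho\,W(F). \qedhere \]
\end{proof}

\begin{lemma}\label{lem.time}
Mechanism \ref{alg.main} runs in polynomial time.
\end{lemma}

\begin{proof}
There are at most $|E|$ eliminations. Each keeps the finite values integral and multiplies the bound on their absolute values by at most $k+1$. So all numbers have polynomial length.

After a set $R$ of contracts has been eliminated, the valuation of $i$ has the form
\[ g_i(A)=\max_{X\subseteq R\cap E_i}\{f_i(A\cup X)+s_i(X)\}-\gamma_i , \]
where $s_i$ records her subsidies and $\gamma_i$ is her total charge. If $A$ is infeasible for $f_i$, this is $-\infty$. Otherwise it is computed by one run of the greedy algorithm on the original oracle.

Let $Q_i$ be the convex hull of the points $(\chi_A,g_i(A))$, for feasible $A$, plus the ray in direction $(0,-1)$. Consider maximizing a linear function over $Q_i$. If its last coefficient is negative, it is unbounded. If that coefficient is positive, the task is to maximize $g_i$ plus a linear function. If it is zero, the task is to maximize a linear function over the feasible sets; extended by $-\infty$, this function is GS by (\ref{eq.exch}). So the greedy algorithm optimizes over $Q_i$.

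For rational polyhedra whose vertices and rays, or whose defining inequalities, have polynomial length, optimization and separation are polynomially equivalent \cite[Chapter 6]{GLS}. Thus we can separate over each $Q_i$, and hence optimize over
\[ \{(x,t):(x^i,t_i)\in Q_i\text{ for all } i\}. \]
Maximizing $\sum_it_i$, and then the coordinates of $x$ in turn, yields an extreme optimum. Finally, (\ref{eq.dual}) has polynomially many variables, and the greedy algorithm separates its constraints.
\end{proof}

\begin{theorem}\label{thm.main}
For every GS game with teams of size at most $k$, the imputation $c$ is in the $1/(k-1+1/k)$-approximate core. In particular, the factor is $2/3$ for $k=2$. If the game is $k$-sided, then $c$ is in the $1/(k-1)$-approximate core. The imputation, and a set $F$ of contracts with $W(F)\ge c(V)$, are computed in polynomial time.
\end{theorem}

\begin{proof}
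By duality and Lemma \ref{lem.round}, $c(V)=\LP(f)/\rho\le W(F)\le p(V)$. By Lemma \ref{lem.cover}, $c(S)\ge p(S)/\rho$ for all $S$. The running time is given by Lemma \ref{lem.time}; for the $k$-sided bound, the mechanism only needs to be told that the game is $k$-sided.
\end{proof}

The standard examples for hypergraph matching \cite{Fur} show that these factors are tight.

\begin{example}\label{ex.tight}
Take a projective plane of order $k-1$, or a triangle if $k=2$. The agents are its points, and each of its $k^2-k+1$ lines is the team of one contract. An agent can take only one contract and values it at $1/k$. Any two lines meet, so $p(V)=1$. In the $\alpha$-approximate core every line receives at least $\alpha$. Each point is on $k$ lines, so $\alpha(k^2-k+1)\le k$.

Now delete one point and the lines through it. The game becomes $k$-sided, with the deleted lines as classes. It has $(k-1)^2$ lines, and each point is on $k-1$ of them. Hence $\alpha\le1/(k-1)$.
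\end{example}

\begin{theorem}\label{thm.gap}
Every GS game satisfies $\LP(f)\le\rho\,p(V)$. In particular, let $M_i$ be matroids on sets $E_i\subseteq E$, with each element in at least one and at most $k$ of the $E_i$, and let $w\in\R^E$. Then some $F\subseteq E$, with $F\cap E_i$ independent in $M_i$ for all $i$, satisfies
\[ (k-1+1/k)\,w(F)\ \ge\ \max\{w\cdot x: x^i\text{ is in the independent set polytope of } M_i \text{ for all } i\}. \]
For $k$ matroids on a common ground set, $k-1+1/k$ can be replaced by $k-1$.
\end{theorem}

\begin{proof}
The first claim follows from Lemma \ref{lem.round}. For the others, make each matroid an agent whose feasible sets are its independent sets, and credit $w_e$ to one member of the team of $e$. Then (\ref{eq.primal}) is the displayed LP. A game with $k$ agents is $k$-sided.
\end{proof}

\section{Better Multipliers on Graphs}

In this section $k=2$, and $G$ is the multigraph whose edges are the contracts with two members. We keep the extreme optimum $x$ and the notation of Section \ref{sec.main}. Let $Z=\{e:x_e=1\}$. A {\em transversal} of a family of disjoint pairs consists of one element from each pair.

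The first lemma extends Balinski's description of fractional matchings \cite{Bal}. An agent may now lie on many odd cycles, and may occur several times on the same one.

\begin{lemma}\label{lem.cycles}
\begin{enumerate}
\item Each block has two elements and each $e\in H$ lies in two blocks. The resulting graph, with the blocks as nodes and $H$ as edges, is a disjoint union of odd cycles, and $x_e=1/2$ on $H$.
\item The vertices of $\Phi_i$ are exactly the sets $Z_i\cup D$, where $D$ is a transversal of the blocks of $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf 1).} Blocks have at least two elements, so (\ref{eq.count}) is tight throughout. This gives the first sentence, and so the graph is a disjoint union of cycles. Alternating signs around an even cycle would give a vector orthogonal to all blocks, contradicting Lemma \ref{lem.blocks}. Each $x(C)$ is an integer strictly between $0$ and $2$, so it is $1$. On an odd cycle this forces $x_e=1/2$.

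{\bf 2).} The integral coordinates of $x^i$ and the block sums are constant on $\Phi_i$, so every vertex has the stated form. Let $X$ be a vertex and $\{a,b\}$ a block with $a\in X$. Since $x_a<1$, some vertex $Y$ avoids $a$. Apply (\ref{eq.exch}) to $\hat u_i$. The set $X'$ is a vertex, so it must be $X-a+b$. Repeating such swaps produces all transversals.
\end{proof}

Rounding an odd cycle leaves one of its blocks empty. The cost to the owner of that block depends on what she holds in her other blocks. The next two lemmas bound this cost by a fixed amount per block.

\begin{lemma}\label{lem.order}
Let $U$ be a union of $m$ disjoint pairs, and let $g$ be a GS function on $U$ whose maximizers are exactly the transversals. Then the pairs can be numbered $C_1,\dots,C_m$ so that, for each $j$, $g$ is constant on the transversals of $C_1,\dots,C_j$.
\end{lemma}

\begin{proof}
We use induction on $m$; the case $m=0$ is trivial. Let $g^*=\max g$ and $g_t(A)=g(A)-t|A|$, and put
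\[ \tau=\min\Big\{\frac{g^*-g(A)}{m-|A|}\ :\ A\text{ feasible},\ |A|<m\Big\}\ >\ 0 . \]
The maximizers of $g_\tau$ are the transversals together with one or more sets of size less than $m$.

Let $A$ maximize $g_\tau$, let $\{a,a'\}$ be a pair with $a\in A$, and let $D$ be a transversal containing $a'$. Apply (\ref{eq.exch}) to $g$ with $X=A$ and $Y=D$. Since $|X'|\le|A|$ and $g_\tau(X')\le g_\tau(A)$, we have $g(X')\le g(A)$. Hence $g(Y')=g^*$ and $g(X')=g(A)$. So $Y'$ is a transversal, which means that $a$ was exchanged for $a'\in D\setminus A$. We have shown:
\begin{equation}\label{eq.swap}
a'\notin A,\quad\text{and}\quad A-a+a'\text{ maximizes } g_\tau .
\end{equation}

Next choose a maximizer $A$ of $g_\tau$ with $|A|<m$, and a transversal $D$ that minimizes $|D\setminus A|$. Apply (\ref{eq.exch}) to $g_\tau$ with $X=D$, $Y=A$ and any $a\in D\setminus A$. If a set $D-a+b$ with $b\in A\setminus D$ maximized $g_\tau$, it would be a transversal closer to $A$. Therefore $D-a$ maximizes $g_\tau$. Let $C_m$ be the pair containing $a$.

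By (\ref{eq.swap}), all transversals of the other $m-1$ pairs maximize $g_\tau$, and all other maximizers contained in $U\setminus C_m$ are smaller. So for $t$ slightly below $\tau$, these transversals are exactly the maximizers of $g_t$ restricted to $U\setminus C_m$. Apply the induction hypothesis to this restriction. On sets of a given size, $g_t$ and $g$ differ by a constant, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem.slots}
The blocks $C$ of agent $i$ can be given numbers $q_C\ge0$ with $\sum_Cq_C\le v_i$ such that, whenever $I$ is a subset of a transversal of her blocks,
\[ u_i(Z_i\cup I)\ \ge\ v_i-\sum_{C:\ C\cap I=\emptyset}q_C . \]
\end{lemma}

\begin{proof}
By Lemma \ref{lem.cycles}, we may apply Lemma \ref{lem.order} to $A\mapsto\hat u_i(Z_i\cup A)$ on $H\cap E_i$. Let $C_1,\dots,C_m$ be the resulting order. Both $u_i$ and $\hat u_i$ are constant on the vertices of $\Phi_i$, so $y_i$ takes equal values on the two elements of each block. Therefore $u_i(Z_i\cup D)$ has a common value $\beta_j$ for all transversals $D$ of $C_1,\dots,C_j$. Note that $\beta_m=v_i$. Set $q_{C_j}=\beta_j-\beta_{j-1}$.

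Let $D=\{a_1,\dots,a_m\}$ be a transversal containing $I$, with $a_j\in C_j$. We use submodularity three times. First,
\[ q_{C_j}\ \ge\ u_i(Z_i\cup D)-u_i(Z_i\cup (D-a_j))\ \ge\ 0. \]
Second, $\beta_0=u_i(Z_i)\ge u_i(Z_i\cup D)-u_i(D)\ge0$, so $\sum_Cq_C=v_i-\beta_0\le v_i$. Third, if the elements of $I$ are added to $Z_i$ in order, then $a_j$ contributes at least $q_{C_j}$. Hence $u_i(Z_i\cup I)\ge\beta_0+\sum_{a_j\in I}q_{C_j}$, which is the claimed bound.
\end{proof}

Let $\ell_i$ be the length of the shortest cycle of Lemma \ref{lem.cycles} that contains a block of $i$. If $i$ has no blocks, let $\ell_i=\infty$.

\begin{theorem}\label{thm.graph}
In a GS game with teams of size at most two, the imputation $c_i=(1-1/\ell_i)\,v_i$ is in the $2/3$-approximate core and can be computed in polynomial time. If $G$ has no odd cycle shorter than $2r+1$, then $c$ is in the $\frac{2r}{2r+1}$-approximate core.
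\end{theorem}

\begin{proof}
From each cycle delete a uniformly random block, and take the perfect matching of the remaining path. Let $F$ consist of these contracts together with $Z$. A block of $i$ is left empty with probability at most $1/\ell_i$, and otherwise it has exactly one element in $F$. By Lemmas \ref{lem.cover} and \ref{lem.slots},
\[ p(V)\ \ge\ \mathbb{E}\,W(F)\ =\ \sum_i\mathbb{E}\,u_i(F_i)\ \ge\ \sum_i(1-1/\ell_i)\,v_i\ =\ c(V). \]
A cycle of blocks traces a closed walk of the same odd length in $G$, and such a walk contains an odd cycle of $G$. So $\ell_i\ge3$ always, and $\ell_i\ge2r+1$ under the extra hypothesis. Lemma \ref{lem.cover} now gives the bounds on $c(S)$.

To compute $c$ it suffices to find the blocks. Distinct $a,b\in H\cap E_i$ form a block of $i$ if and only if both points $x^i\pm\frac12(\chi_a-\chi_b)$ lie in $P_i$. Indeed, if they form a block, both points lie in $\Phi_i$ by Lemma \ref{lem.cycles}. Conversely, two points of $P_i$ with midpoint $x^i$ lie in $\Phi_i$, so they have the same block sums. Finally, $z\in P_i$ if and only if $(z,\,v_i+\pi_i\cdot z)$ lies in the polyhedron $Q_i$ defined for $f_i$ in Lemma \ref{lem.time}, and this can be tested in polynomial time.
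\end{proof}

For the matching game these are the multipliers of \cite{Vaz}. That paper asks what factor is possible if an agent may receive transfers from only a few others. Let each matched pair divide its own earnings freely, and call any other payment a {\em transfer}. As in \cite{Vaz}, the matching used need not have maximum weight.

\begin{proposition}\label{prop.donor}
In the matching game, the factor $2/3$ can be attained with each agent making or receiving at most one transfer, and only between neighbors in $G$. Without transfers, the best factor is $1/2$.
\end{proposition}

\begin{proof}
Here $x$ is a fractional matching, so its odd cycles are vertex-disjoint in $G$. By complementary slackness, $v_i+v_j=w_{ij}$ on the support of $x$, and $v_i=0$ if the support misses $i$.

Name the agents around each cycle $i_0,i_1,i_2,\dots$ so that $v_{i_0}$ is smallest. Match $i_1i_2$, $i_3i_4$, and so on, together with the edges of $Z$. Each pair divides its earnings according to $v$, except that $i_2$ takes $\frac23v_{i_2}$ and $i_1$ takes $v_{i_1}+\frac13v_{i_2}$. Then $i_1$ transfers $\frac23v_{i_0}\le\frac13(v_{i_1}+v_{i_2})$ to $i_0$. Every agent $i$ ends with at least $\frac23v_i$, and Lemma \ref{lem.cover} applies.

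Without transfers, the familiar greedy matching with equal division gives $1/2$, because every edge meets a matched edge that is at least as heavy. In a triangle with unit weights, an unmatched agent and the poorer of the other two receive at most $1/2$ together.
\end{proof}

\section{How Essential are Gross Substitutes?}\label{sec.sub}

Parts 2 and 3 of Lemma \ref{lem.elim} use only submodularity, so one might hope that this weaker assumption suffices for Theorem \ref{thm.main}. The next theorem determines what it gives. The first part is an existence statement, proved by rounding with exponential clocks as in \cite{AAZ}; see also \cite{KT}.

\begin{theorem}\label{thm.sub}
Consider contract games with submodular valuations and teams of size at most $k$.
\begin{enumerate}
\item Every such game has a non-empty $1/k$-approximate core.
\item For every $\alpha>1/k$, some such game has an empty $\alpha$-approximate core.
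\end{enumerate}
\end{theorem}

\begin{proof}
{\bf 1).} By LP duality, it suffices to show that $\sum_S\lambda_Sp(S)\le k\,p(V)$ whenever $\lambda\ge0$ and $\sum_{S\ni i}\lambda_S\le1$ for all $i$.

Let $F^S$ attain $p(S)$. Order its contracts, and let $w^S_e$ be the increase in $W$ when $e$ is added to its predecessors. Then $w^S(F^S)=p(S)$. Since $W$ is submodular, we have $w^S_e\ge W(F^S)-W(F^S-e)\ge0$, and $W(F)\ge w^S(F)$ for all $F\subseteq F^S$.

Give each $S$ with $\lambda_S>0$ an independent exponential clock of rate $\lambda_S$. Let $S$ keep $e\in F^S$ if its clock rings first among the coalitions that meet $T(e)$. These coalitions have total rate at most $k$, so this happens with probability at least $\lambda_S/k$. Contracts kept by different coalitions share no agent, so the values of the kept sets add up. Their union therefore has expected value at least $\sum_S\lambda_Sp(S)/k$, and its value never exceeds $p(V)$.

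{\bf 2).} Let $r\ge2$ and $n=r^2$. The agents are the $r$-element subsets of $\{1,\dots,n\}$. Let $S_j$ be the set of agents containing $j$. For each $j$ and each $k$-tuple in $S_j^k$, create a contract of {\em color} $j$ whose team is the set of entries of the tuple. The contract earns $|S_j|^{-k}$, which is shared equally by its team.

An agent values a set of contracts of a single color at the sum of her shares, and any other set at $-\infty$. This valuation is submodular: the defining inequality is an equality if $X\cup Y$ is feasible, and is trivial otherwise. We have $p(S_j)\ge1$, and each agent lies in $r$ of the sets $S_j$. So a non-empty $\alpha$-approximate core requires $\alpha n\le r\,p(V)$.

Let $F$ attain $p(V)$, and let $t_j$ be the fraction of $S_j$ that holds a contract of color $j$ in $F$. Then $p(V)\le\sum_jt_j^k$. By symmetry, assume $t_1\ge\dots\ge t_n$. Let $s_j$ be the fraction of $S_j$ lying outside $S_1\cup\dots\cup S_{j-1}$. No agent holds two colors, so for every $m$,
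\[ \sum_{j\le m}t_j\ \le\ \frac{|S_1\cup\dots\cup S_m|}{|S_1|}\ =\ \sum_{j\le m}s_j . \]
Convexity and summation by parts now give
\[ \sum_j(s_j^k-t_j^k)\ \ge\ \sum_jk\,t_j^{k-1}(s_j-t_j)\ \ge\ 0 . \]
The number $s_j$ is the probability that a random $(r-1)$-subset of an $(n-1)$-set avoids $j-1$ given elements. Hence $s_j\le(1-\theta)^{j-1}$, where $\theta=\frac{r-1}{n-1}=\frac1{r+1}$. Therefore
\[ \alpha\ \le\ \frac1r\sum_js_j^k\ \le\ \frac{1}{r\,\big(1-(1-\theta)^k\big)} . \]
The right side tends to $1/k$ as $r\to\infty$.
\end{proof}

\section{Discussion}

Example \ref{ex.tight} needs a projective plane of order $k-1$. For other $k$ we do not know the best factor for GS games, or whether it equals the best factor for games in which each agent takes a single contract.

Mechanism \ref{alg.main} uses the ellipsoid method, and a combinatorial implementation would be useful. It is also natural to ask which factor is possible in GS games on graphs when each agent may receive only a bounded number of transfers. The proof of Proposition \ref{prop.donor} does not extend, since one agent can own the empty block of many cycles.

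\end{document}
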